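\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\capsymbol}{\mathsf{cap}}

\begin{document}

\title{Coding for DNA Synthesis in Linear Time and\\ Within One Bit of the Optimum, for Every Fixed Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A synthesis machine that runs $C$ cycles of the alternating sequence over $q$ symbols can produce a certain number $M$ of oligos of length $L$, so one oligo holds at most $\lfloor\log_2 M\rfloor$ bits. Zrihan, Yaakobi and Yakhini asked for efficient encoders that achieve the corresponding capacity at every density $L/C$. Their linear-time constructions leave a gap in rate when the density exceeds $2/(q+1)$. For every fixed $q$ and all $L\le C$, we give an encoder and a decoder that store at least $\lfloor\log_2 M\rfloor-1$ bits and run in worst-case time $O(L)$. Time is counted on a multitape Turing machine and includes the construction of all tables. The encoder extends to a bijection onto all $M$ oligos with linear average time. For growing alphabets with $q\le L^\gamma$, where $\gamma>0$ is a small absolute constant, the time is $O(L\log^3q)$. The same guarantees hold for binary constant-weight words.
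\end{abstract}

\section{Introduction}
A DNA storage system writes a file as a large pool of short strands, called oligos, and recovers it by sequencing. Writing is the most expensive stage. In photolithographic synthesis the oligos grow side by side. Each cycle offers one symbol, and a mask selects the oligos that receive it. The oligos that can be written are therefore the subsequences of the sequence of offered symbols.

We use the notation of Zrihan, Yaakobi and Yakhini~\cite{ZYY}. The alphabet is $\Sigma_q=\{1,\dots,q\}$, and the machine offers $A_q[C]$, the first $C$ symbols of $12\cdots q12\cdots q\cdots$. Oligos have length $L$, the density is $\rho=L/C$, and $M_q(C,L)$ is the number of oligos that can be written. Logarithms are to base $2$.

Lenz et al.~\cite{Lenz20} introduced this coding problem and gave a linear-time encoder that achieves capacity at $\rho=\frac{2}{q+1}$. The capacity at all densities was determined in~\cite{Lenz21}. The work~\cite{ZYY} asks for an efficient capacity achieving encoder for every $q$ and $\rho$. Besides a lookup table of exponential size, it gives two linear-time constructions, both of which leave a gap in rate for $\frac2{q+1}<\rho<1$. Enumerative coding~\cite{Cover} closes the gap in polynomial time. It was applied to synthesis by Chrisnata, Kiah and Pham~\cite{CKP} and, with further constraints, by Liu and Duman~\cite{LD}; see also~\cite{ICNW}.

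Faster methods are known for related constraints, such as constant weight. Ryabko's exact ranking~\cite{Ryabko06} uses a polylogarithmic number of bit operations per symbol. His recent arithmetic coder for constrained codes~\cite{Ryabko26} loses at most $3$ bits and takes time $O(\log^3n)$ per symbol at length $n$. For the neighbouring problem of sampling words with prescribed letter counts, Bodini and Durand~\cite{BD} use $O(n)$ bit operations on average over a fixed alphabet, and exceed the entropy by a factor $1+O(1/\log n)$.

We show that linear time and almost exact optimality can be had together. For every fixed $q$ and every density, our encoder and decoder use $O(1)$ bit operations per symbol in the worst case, and store at most one bit less than any encoder can. To our knowledge this was not known even for constant-weight words.

Section~\ref{sec:prelim} formulates the problems and states the main theorem. Section~\ref{sec:enc} constructs the encoder and compares it with earlier ones. Section~\ref{sec:cost} applies it to the synthesis cost, and Section~\ref{sec:disc} discusses limitations and open questions.

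\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\subsection{Information Theory Limits}
The capacity, in bits per cycle, is
\[
\capsymbol(q,\rho)\triangleq\limsup_{C\to\infty}\frac{\log M_q(C,\lfloor\rho C\rfloor)}{C}.
\]
Every oligo of length $L$ can be written in $qL$ cycles, so in constructing encoders we assume $L\le C\le qL$.

The \emph{weight} of a word over $\{0,\dots,q-1\}$ is the sum of its entries. For a nonempty interval of integers $I\subseteq[0,(q-1)n]$, let $X_q(n,I)$ be the set of words of length $n$ with weight in $I$. The next observation is from~\cite{Lenz20}.

\begin{observation}\label{obs:diff}
Put $s_0=0$ and $d_i=(s_i-s_{i-1}-1)\bmod q$. The map $s_1\cdots s_L\mapsto d_1\cdots d_L$ is a bijection from the length-$L$ subsequences of $A_q[C]$ onto $X_q(L,[0,C-L])$.
\end{observation}
Indeed, $d_i$ is the number of cycles skipped before $s_i$ when every symbol is taken as early as possible. The map and its inverse take time $O(L\log q)$.

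\subsection{Capacity Achieving Encoder}
Throughout, \emph{time} is the number of steps of a deterministic multitape Turing machine. The parameters and the message are given in binary, and no tables are supplied. In particular, neither arithmetic on $\log L$-bit numbers nor random access has unit cost. We consider the following strong form of Problem~1 of~\cite{ZYY}.

\textbf{Problem 1.} For fixed $q$ and all $L\le C$, encode $\log M_q(C,L)-O(1)$ bits into one oligo, and decode them, in time $O(L)$.

\begin{theorem}\label{th:main}
There are an absolute constant $\gamma>0$, an encoder and a decoder with the following properties. Let $2\le q\le L^\gamma$, $L\le C\le qL$ and $M=M_q(C,L)$. The two machines compute mutually inverse bijections between $\{0,\dots,M-1\}$ and the length-$L$ subsequences of $A_q[C]$. There is an integer $K$, computable in time $O(L\log^3q)$, with
\[
(1-2^{-L^\gamma})M\le K\le M,
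\]
such that every message $y<K$ is encoded and decoded in time $O(L\log^3q)$. The other messages take time $L^{O(1)}$. All implied constants are absolute.
\end{theorem}

Theorem~\ref{th:main} is proved in Section~\ref{sec:enc}. It solves Problem~1.

\begin{corollary}\label{cor:fixed}
Fix $q\ge2$. For all $L\le C\le qL$, with $M=M_q(C,L)$ and with constants depending only on $q$:
\begin{enumerate}
\item one can encode and decode
\[
B\ge\big\lfloor\log\big((1-2^{-L^\gamma})M\big)\big\rfloor\ge\lfloor\log M\rfloor-1
\]
bits in worst-case time $O(L)$, and so achieve $\capsymbol(q,\rho)$ for every $\rho\in(0,1)$;
\item one can encode and decode all $M$ messages in time $O(L)$ on average over the messages.
\end{enumerate}
\end{corollary}
\begin{proof}
Only finitely many pairs $(L,C)$ have $L^\gamma<q$. For these use enumeration, with $K=M$. For the first part take $B=\lfloor\log K\rfloor$. In the second, the messages $y\ge K$ contribute at most $2^{-L^\gamma}L^{O(1)}=O(1)$ to the average.
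\end{proof}

No encoder stores more than $\lfloor\log M\rfloor$ bits, and writing the oligo already takes time $\Omega(L)$.

\subsection{The Synthesis Cost}
In the model of~\cite{ZYY}, a pool of $R$ oligos costs $\alpha C+\beta LR$, where $\alpha$ is the price of a cycle and $\beta$ that of a symbol. The analysis there assumes an encoder that achieves capacity, and leaves aside the indices needed to order the pool.

\textbf{Problem 2.} For given $q,C,L,R$, and hence at a given cost, how much storage is lost by insisting on linear-time encoding, when the pool is an unordered set?

Problem~2 is addressed in Section~\ref{sec:cost}.

\section{Capacity Achieving Encoder in Linear Time}\label{sec:enc}
We encode into $X=X_q(n,I)$ for an arbitrary interval $I$. Almost all of $X$ is partitioned into \emph{cells} whose sizes are powers of two. A cell of words of length $b$ has a label of $O(\log(qb))$ bits, and is a union of products of cells of half the length. The encoder descends a binary tree, and at each node it reads message bits to select one product. Each message bit is used at one node only, and nothing but labels passes between levels. The work on labels then forms a convergent series over the levels.

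Several ingredients are classical. Elias~\cite{Elias} split a weight class according to the binary expansion of its size, and Peres~\cite{Peres} gave a recursive procedure that also yields pieces of dyadic size; see~\cite{Garivier}. P\u{a}tra\c{s}cu~\cite{Patrascu} passed a weight and a short remainder along a tree to build succinct data structures on a word RAM. Truncated counts were used in enumerative coding by Immink~\cite{Immink}. We also use canonical prefix codes~\cite{SK} and the standard replacement of random access by sorting.

Let $\gamma\le\frac18$ be the reciprocal of an integer, to be fixed at the end, and let $2\le q\le n^\gamma$. Put
\[
P=\lceil n^{4\gamma}\rceil,\qquad\theta=2^{-P}.
\]
We assume that $n$ exceeds a constant depending on $\gamma$, since the finitely many other instances can be enumerated. In particular $q\le P$ and $qn\le2^P$. Exponents written as $O(1)$ do not depend on $\gamma$.

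Replacing each entry $d$ by $q-1-d$ if necessary, we assume $\min I\le(q-1)n/2$. We also exclude $I=\{0\}$, for which $X$ is a single word.

\subsection{A Reference Distribution}
For $0<x\le1$ let $Z=\sum_{d=0}^{q-1}x^d$, $p_d=x^d/Z$ and $\mu=\mu(x)=\sum_d d\,p_d$. A \emph{random word} has independent entries with law $(p_d)$. Each word of length $b$ and weight $W$ then has probability
\[
g_b(W)\triangleq x^WZ^{-b}.
\]
Let $S=\min\{\max I,\lfloor(q-1)n/2\rfloor\}$, so that $S\in I$ and $S\ge1$. Put $\Lambda=1/g_n(S)$.

\begin{lemma}\label{lem:tilt}
In time $P^{O(1)}$ one can find a dyadic rational $x\in(0,1]$ with $O(\log n)$ bits such that every word of $X$ has probability at least $1/\Lambda$, and
\[
2^{-P/2}\Lambda\le|X|\le\Lambda .
\]
\end{lemma}
\begin{proof}
We choose $x$ with $|n\mu-S|\le\frac12$. If $S=\lfloor(q-1)n/2\rfloor$, take $x=1$. Otherwise $S=\max I$ and $\mu(0)=0<S/n<\mu(1)$. Since $|\mu'|\le q^3$ on $[0,1]$, bisection in exact arithmetic finds $x$ in $O(\log n)$ iterations, and $x>0$ because $n\mu\ge\frac12$. In both cases $g_n(W)\ge g_n(S)$ for $W\in I$. This gives the first assertion and $|X|\le\Lambda$.

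For the lower bound we exhibit one likely composition of weight $S$. Let $n_d=\lfloor np_d\rfloor$ for $d\ge2$, and
\[
n_1=S-\sum_{d\ge2}d\,n_d,\qquad n_0=n-\sum_{d\ge1}n_d .
\]
Then $-\frac12\le n_1-np_1\le q^2$ and $|n_0-np_0|\le q^2$. As $np_0\ge n/q\ge q^2$, the integers $n_0,n_1$ are nonnegative. As $(p_d)$ is nonincreasing, we also have $np_0\ge np_1\ge n\mu/q^2\ge1/(2q^2)$.

By the method of types~\cite[Thm.~11.1.4]{CT}, a random word has this composition with probability at least
\[
(n+1)^{-q}\exp\Big(-\sum_dn_d\ln\frac{n_d}{np_d}\Big).
\]
The summands with $d\ge2$ are nonpositive. For $d\le1$ and $a=np_d$, the summand is at most
\[
(a+q^2)\ln(1+q^2/a)\le q^2+q^2\ln(1+2q^4).
\]
The probability is therefore at least $2^{-O(q^2\log n)}\ge2^{-P/2}$. Each word with this composition lies in $X$ and has probability exactly $1/\Lambda$, which proves the bound.
\end{proof}

We fix this $x$. For $b\le n$ and $W\le qn$, repeated squaring in floating point gives $g_b(W)$ with relative error $2^{-4P}$ in time $P^{O(1)}$. From this approximation we compute, by a fixed rule, an integer $t_b(W)$, possibly negative, with
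\begin{equation}\label{eq:t}
\theta\le2^{t_b(W)}g_b(W)\le4\theta .
\end{equation}

\subsection{Partition into Cells}
Consider items whose sizes are powers of two, with total size $G$. To \emph{lay them out} is to assign them consecutive intervals of $[0,G)$, in order of nonincreasing size, with ties broken lexicographically. The \emph{bit intervals} of $G$ are obtained by laying out the terms of its binary expansion.

\begin{claim}\label{cl:pack}
The interval of each item starts at a multiple of its size and lies inside one bit interval of $G$.
\end{claim}
\begin{proof}
An item of size $2^j$ is preceded only by items whose sizes are multiples of $2^j$. Its endpoints are thus consecutive multiples of $2^j$, so it lies in $[0,2^j\lfloor G/2^j\rfloor)$. That range is tiled by the bit intervals of size at least $2^j$, whose endpoints are multiples of $2^j$.
\end{proof}

The \emph{halving tree} has a root of length $n$. A node of length $b\ge2$ has children of lengths $b'=\lceil b/2\rceil$ and $b''=\lfloor b/2\rfloor$. There are $2n-1$ nodes, and those at depth $i$ have length $\lfloor n/2^i\rfloor$ or $\lceil n/2^i\rceil$. For each length $b$ in the tree we define numbers $G_b(W)$, labels and cells by induction.

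A \emph{label} is a triple $\lambda=(b,W,J)$ such that $2^J$ occurs in the binary expansion of $G_b(W)$ and $J\ge t_b(W)$. Its \emph{size} is $2^J$. For $b=1$ put $G_1(W)=1$ for $0\le W<q$. The cell $Q_\lambda$ of a label $\lambda=(1,W,0)$ consists of the one-letter word $W$.

For $b\ge2$ let $\Pi(b,W)$ be the set of pairs of labels
\[
\lambda'=(b',W',J'),\quad\lambda''=(b'',W'',J''),\quad W'+W''=W.
\]
Such a pair has size $2^{J'+J''}$, and $G_b(W)$ is the total size of $\Pi(b,W)$. Lay out these pairs. The \emph{splits} of a label $\lambda=(b,W,J)$ are the pairs inside the bit interval of size $2^J$. By Claim~\ref{cl:pack} they tile it. The cell of $\lambda$ is
\[
Q_\lambda\triangleq\bigcup_{(\lambda',\lambda'')\text{ a split of }\lambda}\{uv:u\in Q_{\lambda'},\ v\in Q_{\lambda''}\}.
\]
The \emph{address} of a split is its offset within the bit interval, divided by its size and written with $J-J'-J''$ bits.

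\begin{observation}\label{obs:cells}
The cell of $(b,W,J)$ consists of $2^J$ words of length $b$ and weight $W$. Distinct labels of the same length have disjoint cells. For $b\ge2$, the addresses of the splits of a label form a complete prefix code.
\end{observation}
The first two statements follow by induction, since a pair is a split of at most one label. The third holds because the splits tile the bit interval by aligned dyadic intervals.

For example, take $q=2$ and ignore the thresholds $t_b(W)$. The cells of length $2$ are $\{00\}$, $\{01,10\}$ and $\{11\}$. The pairs in $\Pi(4,2)$ have sizes $4,1,1$, so $G_4(2)=4+2$. The label $(4,2,2)$ has one split, with the empty address. The label $(4,2,1)$ has the cell $\{0011,1100\}$ and the addresses $0$ and $1$.

Addresses can be long. The following familiar property of canonical prefix codes gives them short descriptions, which we need for the worst-case time bound.

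\begin{claim}\label{cl:ones}
Suppose that a label has $T\ge1$ splits. Exactly one of its addresses contains no $0$. In every address, zeros occur only among the last $\lceil\log T\rceil$ bits.
\end{claim}
\begin{proof}
An address has no $0$ exactly when its split is the last one in the bit interval. Since sizes are nonincreasing, the distance from the start of a split to the end of the bit interval is at most $T$ times the size of that split. An address of $\ell$ bits therefore has value at least $2^\ell-T$.
\end{proof}

The \emph{root labels} are the labels $(n,W,J)$ with $W\in I$ and $J\ge t_n(S)$. Let $X^*\subseteq X$ be the union of their cells, and let $K=|X^*|$.

\begin{lemma}\label{lem:loss}
It holds that $K\ge(1-2^{-n^\gamma})|X|$.
\end{lemma}
\begin{proof}
Call a word \emph{covered} if it lies in a cell. Consider the uncovered words of length $b$ and weight $W$ for which either $b=1$ or both halves are covered. They correspond to the bits of $G_b(W)$ below position $t_b(W)$, so there are fewer than $2^{t_b(W)}$ of them. By~\eqref{eq:t} their total probability is at most $4\theta$.

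An uncovered word of length $n$ has such a subword at some node of the tree. There are fewer than $2n$ nodes and at most $qn$ weights, so a random word is uncovered with probability at most $8qn^2\theta$. By Lemma~\ref{lem:tilt}, at most $8qn^2\theta\Lambda$ words of $X$ are uncovered.

For each $W\in I$, the condition $J\ge t_n(S)$ removes fewer than $2^{t_n(S)}\le4\theta\Lambda$ further words. Hence
\[
|X|-K\le12qn^2\theta\Lambda\le12qn^22^{-P/2}|X|\le2^{-n^\gamma}|X|.\qedhere
\]
\end{proof}

\subsection{Lookup Tables}
The numbers $G_b(W)$ can have order $b$ bits, but only $O(P)$ of these are significant. This allows us to compute them exactly in sublinear time.

\begin{lemma}\label{lem:tables}
There are at most $\sqrt b\,P^{O(1)}$ labels of length $b$. Moreover:
\begin{enumerate}
\item[(a)] Given $W$ and the sorted lists of labels of lengths $b'$ and $b''$, all labels $(b,W,\cdot)$, with their splits and addresses, can be listed in time $\sqrt b\,P^{O(1)}$. An address has at most $2P$ bits.
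\item[(b)] The sorted lists of labels of all lengths, and the layout of the root labels, can be computed in time $\sqrt n\,P^{O(1)}$. The endpoints in this layout are stored as $(P+1)$-bit multiples of $2^{t_n(S)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The cell of a label $(b,W,J)$ has probability $2^Jg_b(W)\in[\theta,1]$. So each $W$ has at most $P+1$ labels. By Hoeffding's inequality~\cite{Hoeffding}, a random word of length $b$ has weight $W$ with probability at most $\exp(-2(W-b\mu)^2/(bq^2))$. Thus every label satisfies
\begin{equation}\label{eq:window}
|W-b\mu|\le q\sqrt{bP},
\end{equation}
which bounds the number of labels.

(a) Put $\tau=t_b(W)-P-2$, so that $\theta^2/4\le2^\tau g_b(W)\le\theta^2$. Since $g_b(W)=g_{b'}(W')g_{b''}(W'')$, every pair in $\Pi(b,W)$ satisfies $2^{J'+J''}g_b(W)\ge\theta^2$. Also $G_b(W)g_b(W)\le1$. Consequently $J-J'-J''\le2P$ for every split, all pair sizes are integer multiples of $2^\tau$, and
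\begin{equation}\label{eq:int}
G_b(W)/2^\tau\ \text{ is an integer in }[0,2^{2P+2}].
\end{equation}
Scanning the two lists in opposite directions produces the at most $\sqrt b\,P^{O(1)}$ pairs. Merge-sort them by size and form running sums in units of $2^\tau$. These sums have $O(P)$ bits and determine the labels, splits and addresses.

(b) The list for length $1$ takes time $P^{O(1)}$. For larger $b$, applying (a) to each weight would be too slow, so we treat all weights together. Let $u_b(W)$ be the total probability of the cells with labels $(b,W,\cdot)$. Then
\[
G_b(W)g_b(W)=\sum_{W'}u_{b'}(W')\,u_{b''}(W-W').
\]
Within the ranges~\eqref{eq:window}, approximate the entries of $u_{b'}$ and $u_{b''}$ by nonnegative multiples of $2^{-4P}$, with error $O(2^{-4P})$. Pack each sequence into one integer, using $10P$ bits per entry. One fast multiplication~\cite{SS} of these integers gives the convolution of the approximations in time $\sqrt b\,P^{O(1)}$.

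Each of $u_{b'},u_{b''}$ has sum at most $1$ and at most $2^P$ entries. We therefore obtain every $G_b(W)g_b(W)$ with error $O(2^{-4P})$. Dividing by our approximation of $2^\tau g_b(W)\ge\theta^2/4$ gives the integer in~\eqref{eq:int} with error $O(2^{-2P})<\frac12$. Rounding recovers it exactly, and its bits give the labels. We repeat this for the $O(\log n)$ lengths in the tree, in increasing order.

Finally, the sizes of the root labels are multiples of $2^{t_n(S)}$, and their sum is $K\le\Lambda\le2^{t_n(S)+P}$. They are laid out as in (a).
\end{proof}

A Turing machine cannot jump to a table entry, but it can answer many queries in one scan.

\begin{lemma}\label{lem:batch}
Let a function from $\{0,1\}^k$ to strings of $O(k)$ bits be given as a table sorted by argument. Its values on a list of $m$ arguments can be written, in the order of that list, in time $O(k^2m+k2^k)$.
\end{lemma}
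\begin{proof}
Radix-sort the arguments by $k$ stable two-way partitions, recording for each pass the $m$ bits that directed it. Attach the values in one joint scan of the sorted list and the table. Then undo the passes in reverse order, using the recorded bits. Each pass takes time $O(km)$.
\end{proof}

\subsection{The Encoder and the Decoder}
\begin{lemma}\label{lem:fast}
A bijection $\{0,\dots,K-1\}\to X^*$ and its inverse can be computed in time $O(n\log^3q)+\sqrt n\,P^{O(1)}$. In the same time the decoder recognizes the words outside $X^*$.
\end{lemma}
\begin{proof}
Both machines begin with the computation of Lemma~\ref{lem:tables}(b).

\emph{Encoding.} A message $y<K$ lies in the interval of one root label $\lambda=(n,W,J)$. This label is found by comparing at most $P+1$ leading bits of $y$ with the stored endpoints. By Claim~\ref{cl:pack}, the offset of $y$ in the interval is the string $z$ of its last $J$ bits.

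Starting from the list $(\lambda)$, the encoder performs rounds $i=0,\dots,D-1$, where $D=\lceil\log n\rceil$. Before round $i$ the list holds one label for each of the $2^i$ nodes at depth $i$. Their lengths are at most $b_i=\lceil n/2^i\rceil$. During the round, each label of length at least $2$ takes unread bits of $z$ until they form one of its addresses, and is then replaced by the two labels of that split. Labels of length $1$, which can be present before the last round but not earlier, are kept. The order in which the labels take bits is specified below.

Between rounds, the number of unread bits equals the sum of the third coordinates in the list, because an address has $J-J'-J''$ bits. By completeness of the prefix codes, a label $(b,W,J)$ reaches an address within $J$ bits, so $z$ never runs out. At the end $z$ has been read entirely, and the list spells a word of $Q_\lambda$.

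Each round first copies the label lists that it needs to work tapes, in time $\sqrt n\,P^{O(1)}$. There are two kinds of rounds.

\emph{Long rounds.} Here the labels are treated one after another. For each one, list its addresses by Lemma~\ref{lem:tables}(a) and compare them with the next (at most) $2P$ unread bits. This takes time at most $\sqrt{b_i}\,P^c$ per label, for an absolute integer $c$. We use this method when $b_i\ge P^{2c+2}$. As $2^i\le2n/b_i$, such a round costs at most $2n/P$. Since $D\le P$, all long rounds together cost $O(n)$.

\emph{Short rounds.} Now let $b_i<P^{2c+2}$. A label of length $b$ has $W<qb$ and $J\le b\log q$. Hence a pair of labels in this round fits in $k=O(\log(qb_i))$ bits, and a label has at most $2^k$ splits. By Claim~\ref{cl:ones}, every prefix of an address is a run of at most $b_i\log q$ ones followed by at most $k$ bits. We store it in $O(k)$ bits by writing the length of the run in binary.

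Using Lemma~\ref{lem:tables}(a), tabulate two functions. The first maps a label to the length $\ell$ of its address without zeros. The second maps a label and a stored prefix to the corresponding split, or reports that the prefix is not yet an address. The tables have $2^{O(k)}\le P^{O(1)}$ entries and are built in time $P^{O(1)}$. Every lookup below is made for the whole list at once, by Lemma~\ref{lem:batch}.
\begin{enumerate}
\item Look up $\ell$. From left to right, each label takes bits until it has taken a $0$ or has taken $\ell$ ones.
\item Repeat $k$ times: look up which labels have a complete address, and let each of the others, from left to right, take one more bit.
\item Look up the splits.
\end{enumerate}
By Claim~\ref{cl:ones}, step 1 never passes the end of an address, and all addresses are complete after step 2. Taking $r$ bits in step 1 costs $O(r+k)$, using a binary counter that is decremented from $\ell$. The round therefore costs $O(k^32^i)+P^{O(1)}$, plus $O(1)$ for each bit taken from $z$.

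With $j=D-1-i$ we have $2^i<n2^{-j}$ and $b_i\le2^{j+1}$. Since $z$ has at most $n\log q$ bits, the short rounds cost in total
\[
O\Big(n\sum_{j\ge0}\frac{(j+\log q)^3}{2^j}\Big)+P^{O(1)}=O(n\log^3q)+P^{O(1)}.
\]

\emph{Decoding.} The decoder generates the node lengths level by level, in time $O(\sum_i2^i\log b_i)=O(n)$. It turns each letter $d$ into the triple $(1,d,0)$ and runs the rounds backwards. For each pair of siblings it finds the label of which they are a split, together with the address. In a long round this uses Lemma~\ref{lem:tables}(a). In a short round it is one more tabulated function of $O(k)$ bits.

The decoder then writes the address bits of the round in the order in which the encoder takes them, and places this segment before the bits already recovered. This does not require moving those bits, so each round obeys the same time bound as in encoding. At the end it adds $z$ to the left endpoint of the interval of the root label. It rejects if some pair is not a split or if the final label is not a root label. By the definition of the cells, this happens exactly for the words outside $X^*$.

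Cells of equal length are disjoint, so on an encoded word the decoder finds the labels that the encoder used, and hence recovers $y$. The encoder is thus injective, and it is onto because $|X^*|=K$.
\end{proof}

We now fix $\gamma$ so small that the term $\sqrt n\,P^{O(1)}$ is $O(n)$.

\begin{theorem}\label{th:general}
Let $2\le q\le n^\gamma$, and let $X=X_q(n,I)$ for a nonempty interval $I\subseteq[0,(q-1)n]$. One pair of machines computes a bijection $\{0,\dots,|X|-1\}\to X$ and its inverse in time $n^{O(1)}$. The time is $O(n\log^3q)$ for all messages below an integer $K\ge(1-2^{-n^\gamma})|X|$, which is itself computable in time $O(n\log^3q)$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:loss}, \ref{lem:tables}(b) and~\ref{lem:fast} provide $K$ and handle the messages $y<K$. Map the messages $K,\dots,|X|-1$ to the words of $X\setminus X^*$ in lexicographic order. By enumerative coding~\cite{Cover}, both directions take polynomial time if we can count, in polynomial time, the words of $X\setminus X^*$ with a given prefix.

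For $X$ this is the usual recursion on length and weight. For $X^*$, compute for every node and every label of its length the number of words in the cell that agree with the prefix on the positions of that node. At a leaf this number is $0$ or $1$. At any other node it is the sum, over the splits, of the products of the numbers at the two children. Summing over the root labels gives the count for $X^*$, which we subtract from the count for $X$.
\end{proof}

Theorem~\ref{th:main} follows from Theorem~\ref{th:general} and Observation~\ref{obs:diff}, with $n=L$ and $I=[0,C-L]$. Taking instead $q=2$ and $I=\{w\}$, and arguing as in Corollary~\ref{cor:fixed}, gives the following.

\begin{corollary}\label{cor:cw}
For all $0\le w\le n$, at least $\lfloor\log\binom nw\rfloor-1$ bits can be encoded into binary words of length $n$ and weight $w$, and decoded, in worst-case time $O(n)$.
\end{corollary}

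This also covers alphabets with $q\ge C$. There the symbols of $A_q[C]$ are distinct, so an oligo is specified by a mask of length $C$ and weight $L$, and the mask is computed in time $O(C)$.

\subsection{Summary and Comparison Between the Approaches}
Table~\ref{tab:rates} compares asymptotic rates at $\rho=\frac12$. The multi-size alphabet encoder of~\cite{ZYY} has rate $\frac12\log3$ there, for every $q\ge3$. The encoder of~\cite{ZYY} based on Knuth's algorithm approaches capacity only as $q\to\infty$. Corollary~\ref{cor:fixed} gives the capacity itself for each $q$.

\begin{table}[htbp]
\caption{Bits per cycle at $\rho=1/2$. The numerical values in the last two rows are those reported in~\cite{ZYY}.}
\label{tab:rates}
\centering
\begin{tabular}{l|ccc}
 & $q=4$ & $q=8$ & $q=16$\\\hline
Multi-size alphabet \cite[Thm.~2]{ZYY} & 0.792 & 0.792 & 0.792\\
Knuth-based \cite[Thm.~3]{ZYY} & 0.5 & 0.5714 & 0.6875\\
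Capacity, achieved by Corollary~\ref{cor:fixed} & 0.92 & 0.996 & 0.99998
\end{tabular}
\end{table}

A gap in rate costs $\Theta(L)$ bits per oligo, and we reduce this to at most one bit at the same order of running time. Compared with exact enumeration~\cite{CKP,LD}, the time drops from polynomial to linear, at the price of one bit in the worst case and of nothing on average.

For constant-weight words, Corollary~\ref{cor:cw} removes the polylogarithmic factors from the running times of~\cite{Ryabko06,Ryabko26}. For balanced words it gives redundancy $\frac12\log n+O(1)$ in linear time, where Knuth's algorithm~\cite{Knuth} needs about $\log n$.

\section{Attaining the Synthesis Cost}\label{sec:cost}
We turn to Problem~2. A pool is an unordered set of $R$ distinct length-$L$ subsequences of $A_q[C]$.

\begin{claim}
Fix $q$. If any scheme stores $N$ bits in such pools, then at least $N-4.5R$ bits can be stored at the same cost $\alpha C+\beta LR$, with each oligo encoded and decoded in worst-case time $O(L)$. This time excludes sorting the decoded oligos by index.
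\end{claim}
\begin{proof}
Let $M=M_q(C,L)$. Counting pools gives
\[
N\le\log\binom MR\le R(\log M-\log R+\log e).
\]
Corollary~\ref{cor:fixed} provides $B>\log M-2$ bits per oligo. We use the customary index of $\lceil\log R\rceil$ bits, which leaves
\[
R(B-\lceil\log R\rceil)>N-(3+\log e)R>N-4.5R
\]
bits for data. If $B<\lceil\log R\rceil$, the same inequality shows that $N-4.5R<0$, and there is nothing to prove.
\end{proof}

Thus, for fixed $q$, the assumption in~\cite{ZYY} that capacity is achieved can be met in linear time, and the use of explicit indices together with this encoder loses only a constant number of bits per oligo.

\section{Discussion}\label{sec:disc}
For every fixed alphabet, coding for cyclic synthesis can be done in linear time and within one bit of the optimum, at all densities. The result is asymptotic. We did not optimize $\gamma$ or the implied constants, and we make no claim that the encoder is faster than enumeration for oligos of a few hundred symbols.

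Three questions remain. The first concerns the last bit. The worst-case encoder loses it only when $2^j\le M<2^j/(1-2^{-L^\gamma})$ for some integer $j$, and we do not know whether it can always be kept. The second is whether the factor $\log^3q$ can be lowered to $\log q$, which would match the output length, and whether the condition $q\le L^\gamma$ can be dropped. The third is whether the same time and redundancy are possible when the oligos must also satisfy run-length and balance constraints~\cite{LD} or correct a deletion~\cite{CKP}.

\begin{thebibliography}{99}
\bibitem{ZYY} A.~Zrihan, E.~Yaakobi, and Z.~Yakhini. Studying the cycle complexity of DNA synthesis. arXiv:2412.05865, 2024.

\bibitem{Lenz20} A.~Lenz, Y.~Liu, C.~Rashtchian, P.~H. Siegel, A.~Wachter-Zeh, and E.~Yaakobi. Coding for efficient DNA synthesis. In \emph{Proc. IEEE ISIT}, pages 2885--2890, 2020.

\bibitem{Lenz21} A.~Lenz, S.~Melczer, C.~Rashtchian, and P.~H. Siegel. Multivariate analytic combinatorics for cost constrained channels and subsequence enumeration. arXiv:2111.06105, 2021.

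\bibitem{Cover} T.~M. Cover. Enumerative source encoding. \emph{IEEE Trans. Inf. Theory}, 19:73--77, 1973.

\bibitem{CKP} J.~Chrisnata, H.~M. Kiah, and V.~L.~P. Pham. Deletion correcting codes for efficient DNA synthesis. arXiv:2305.07274, 2023.

\bibitem{LD} Y.~Liu and T.~M. Duman. Constrained error-correcting codes for efficient DNA synthesis. arXiv:2504.09950, 2025.

\bibitem{ICNW} K.~A.~S. Immink, K.~Cai, T.~T. Nguyen, and J.~H. Weber. Constructions and properties of efficient DNA synthesis codes. \emph{IEEE Trans. Mol. Biol. Multi-Scale Commun.}, 2024.

\bibitem{Ryabko06} B.~Ryabko. Fast enumeration of combinatorial objects. arXiv:cs/0601069, 2006.

\bibitem{Ryabko26} B.~Ryabko. Arithmetic coding as a tool for accelerating constrained codes. arXiv:2612.50020.

\bibitem{BD} O.~Bodini and F.~Durand. First-order entropic sampling of words with prescribed letter counts in linear time. arXiv:2611.30332, 2026.

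\bibitem{Elias} P.~Elias. The efficient construction of an unbiased random sequence. \emph{Ann. Math. Statist.}, 43:865--870, 1972.

\bibitem{Peres} Y.~Peres. Iterating von Neumann's procedure for extracting random bits. \emph{Ann. Statist.}, 20:590--597, 1992.

\bibitem{Garivier} A.~Garivier. The exhaustive Peres transform: Extraction and universal coding. arXiv:2610.26396, 2026.

\bibitem{Patrascu} M.~P\u{a}tra\c{s}cu. Succincter. In \emph{Proc. IEEE FOCS}, pages 305--313, 2008.

\bibitem{Immink} K.~A.~S. Immink. A practical method for approaching the channel capacity of constrained channels. \emph{IEEE Trans. Inf. Theory}, 43:1389--1399, 1997.

\bibitem{SK} E.~S. Schwartz and B.~Kallick. Generating a canonical prefix encoding. \emph{Commun. ACM}, 7:166--169, 1964.

\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

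\bibitem{SS} A.~Sch\"onhage and V.~Strassen. Schnelle Multiplikation gro{\ss}er Zahlen. \emph{Computing}, 7:281--292, 1971.

\bibitem{Knuth} D.~E. Knuth. Efficient balanced codes. \emph{IEEE Trans. Inf. Theory}, 32:51--53, 1986.
\end{thebibliography}
\end{document}
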